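\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LFD}{\mathsf{LFD}}
\newcommand{\LI}{\mathsf{LFD}+\mathsf I}
\newcommand{\LC}{\mathsf{LFD}+\mathsf{Con}}
\newcommand{\LE}{\mathsf{LFD}^{=}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\Dmod}{\mathbb D}
\newcommand{\E}{\mathsf E}
\newcommand{\All}{\mathsf A}
\newcommand{\tr}{\mathbf t}
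\newcommand{\F}{\mathbf F}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fN}{\mathfrak N}
\newcommand{\fQ}{\mathfrak Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\Ob}{\mathrm{Ob}}
\newcommand{\Dat}{\mathrm{Dat}}
\newcommand{\Lst}{\mathrm{Lst}}
\newcommand{\Emp}{\mathrm{Emp}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Cons}{\mathrm{Cons}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Pair}{\mathrm{Pair}}
\newcommand{\Tup}{\mathrm{Tup}}
\newcommand{\Fun}{\mathrm{Fun}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\Cell}{\mathrm{Cell}}
\newcommand{\Tm}{\mathrm{Tm}}
\newcommand{\nil}{\mathrm{nil}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\tl}{\mathrm{tl}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\cneg}{\mathrm{neg}}
\newcommand{\cand}{\mathrm{and}}
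\newcommand{\ex}{\mathrm{ex}}
\newcommand{\wit}{\mathrm{wit}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\get}{\mathrm{get}}

\title{\textbf{Faithful Translations of First-Order Logic into\\
Extended Modal Dependence Logics with Three Variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Benthem, Shi and Ouyang connected first-order logic with identity to the extensions of the modal dependence logic $\LFD$ by equality, by conditional dependence, and by independence. They left open whether all their satisfiability reductions can be replaced by faithful translations. We show that they can. For each finite relational vocabulary and each of the three logics, a single side condition supports a faithful translation of all first-order sentences into the three-variable fragment. The model transformation is a first-order interpretation. It reaches every structure up to isomorphism, and every finite structure from a finite model, so both consequence and finite consequence are preserved. Two variables do not suffice once the vocabulary has a binary predicate. Formulas can be translated in polynomial time if the requirement on finite models is dropped, but not otherwise unless $\mathrm P=\mathrm{PSPACE}$.
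\end{abstract}

\section{Languages, translations, and the results}

Domains are nonempty, vocabularies are finite, and all symbols have positive arity. The vocabularies of the logics being compared are relational. Function symbols appear only in two intermediate constructions.

\smallskip
{\bf The three logics.} A dependence model $\cN=(\fN,B)$ consists of a structure $\fN$ and a nonempty set $B$, its \emph{team}, of assignments to a finite set $V$ of variables. We write $s=_Xt$ when $s$ and $t$ agree on $X\subseteq V$. Besides predicate atoms and Boolean connectives, the logic $\LFD$ of Baltag and van Benthem \cite{BV21} has the first two of the following constructs:
\begin{align*}
\cN,s\models\Dmod_X\psi&\iff \cN,t\models\psi\text{ for all }t\in B\text{ with }t=_Xs,\\
\cN,s\models D_Xy&\iff t(y)=s(y)\text{ for all }t\in B\text{ with }t=_Xs,\\
\cN,s\models x=y&\iff s(x)=s(y),\\
\cN,s\models D^\alpha_Xy&\iff t(y)=s(y)\text{ for all }t\in B\text{ with }t=_Xs\text{ and }\cN,t\models\alpha,\\
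\cN,s\models I_Xy&\iff\text{for each }t\in B\text{ some }u\in B\text{ has }u=_Xs\text{ and }u(y)=t(y).
\end{align*}
Adding the third, fourth or fifth gives $\LE$, $\LC$ or $\LI$, respectively. We put $\E_X:=\neg\Dmod_X\neg$ and $\All:=\Dmod_\varnothing$, and omit braces in subscripts. For any of these logics $L$, the fragment $L_3$ has $V=\{x,y,z\}$.

\smallskip
{\bf Translations.} Models are pointed: they come with an assignment to a fixed finite set of variables. For a vocabulary $\sigma$ and a finite, possibly empty, tuple $\bar w$ of variables, $\FO[\sigma;\bar w]$ is the set of all first-order $\sigma$-formulas with identity whose free variables lie in $\bar w$. There is no bound on the number of bound variables.

We also regard a dependence model as a first-order structure with an extra predicate $\Tm$ for its team. An \emph{interpretation} in $(\cN,s)$ is given by fixed first-order formulas in this vocabulary, with the values of $s$ as parameters. They define a set of tuples, an equivalence relation on it, and the relations and distinguished elements of the quotient. Interpretations compose, and they take finite models to finite models.

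\begin{definition}\label{def:tr}
A \emph{definable translation} of a source language into $L$ consists of one $L$-formula $\Gamma$, a computable map $\tr$ from source formulas to $L$-formulas, and an interpretation $\F$ producing a source model from each pointed model of $\Gamma$, such that:
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item whenever $\cN,s\models\Gamma$, we have $\F(\cN,s)\models\varphi$ iff $\cN,s\models\tr(\varphi)$, for every source formula $\varphi$;
\item every source model is isomorphic to $\F(\cN,s)$ for some $\cN,s\models\Gamma$.
\end{enumerate}
The translation is \emph{conservative} if in addition
\begin{enumerate}[label=(T3),leftmargin=3em]
\item in (T2), $\cN$ can be chosen finite when the source model is finite.
\end{enumerate}
\end{definition}

Conditions (T1) and (T2) give, for every set $\Phi$ of source formulas,
\begin{equation}\label{eq:faithful}
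\Phi\models\psi\quad\iff\quad\{\Gamma\}\cup\tr[\Phi]\models\tr(\psi).
\end{equation}
So a definable translation is \emph{faithful} in the sense of \cite{BSO26}. With (T3), the equivalence also holds for consequence over finite models. In particular, $\varphi\mapsto\Gamma\land\tr(\varphi)$ then preserves and reflects both satisfiability and finite satisfiability. We ask for a definable $\F$ because maps that merely preserve consequence can exist for recursion-theoretic reasons alone; see Pour-El and Kripke \cite{PK67}.

\smallskip
{\bf Earlier results.} Gr\"adel and P\"utzst\"uck \cite[Theorem~10]{GP21} reduced the Kahr class to four-variable $\LE$, preserving satisfiability and finite satisfiability. Van Benthem, Shi and Ouyang \cite{BSO26} proved that the three logics and $\FO(=)$ have mutually reducible satisfiability problems. In addition to the standard translations into $\FO(=)$, they gave faithful translations from $\FO(=)$ into $\LI$ and from $\LE$ into $\LC$. These work one fragment at a time: the side condition and the number of target variables grow with the number of source variables \cite[Remark~1.4]{BSO26}.

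From first-order logic into $\LE$ and $\LC$ they obtained satisfiability reductions only. In their reduction into $\LE$, the model transformation depends on the input sentence, and finite satisfiability is lost \cite[Section~3.7]{BSO26}. The existence of the missing faithful translations is posed there as an open problem.

\smallskip
{\bf Main results.} Our main theorem supplies these translations, and it strengthens the known one into $\LI$.

\begin{theorem}\label{thm:main}
Let $L$ be $\LE$, $\LC$ or $\LI$. For every finite relational vocabulary $\sigma$ and finite tuple $\bar w$ there is a conservative definable translation of $\FO[\sigma;\bar w]$ into $L_3$. It can be computed from $\sigma$ and $\bar w$. The map $\tr$ commutes with the Boolean connectives, and equality, dependence and independence atoms occur only in $\Gamma$.
\end{theorem}

\begin{corollary}\label{cor:mutual}
Let $L$ and $L'$ be any of the three logics. For every finite vocabulary and finite set of variables, the corresponding fragment of $L'$ has a conservative definable translation into $L_3$. Hence any one of $\FO(=)$, $\LE$, $\LC$ and $\LI$ is faithfully translatable into any other, in the sense of \cite{BSO26}.
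\end{corollary}

The number of variables cannot be lowered, and keeping finite models has a computational cost.

\begin{theorem}\label{thm:limits}
Fix $L$, $\sigma$ and $\bar w$ as in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma$ has a binary predicate, no formula $\Gamma$ and computable map $\tr$ satisfy \eqref{eq:faithful} using only two target variables. This holds even if the three extensions are combined.
\item There is a definable translation of $\FO[\sigma;\bar w]$ into $L_3$ with $\tr$ computable in polynomial time.
\item If there is a conservative one with $\tr$ computable in polynomial time, then $\mathrm P=\mathrm{PSPACE}$.
\end{enumerate}
\end{theorem}

{\bf Methods and their sources.} The translation into $\LI$ in \cite{BSO26} forces the team to be a Cartesian product. Equality and conditional dependence cannot do this on infinite ranges (Proposition~\ref{prop:noproduct}). Instead, Section~\ref{sec:core} finds a first-order definable product, which we call a \emph{core}, around each assignment of objects. It then shows that evaluation in the whole team agrees with classical evaluation in the core. Section~\ref{sec:three} implements this with three variables. Section~\ref{sec:all} removes the bound on the source variables, and Section~\ref{sec:limits} proves the negative results.

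Several ingredients come from earlier work. Copying values to obtain a product is from \cite{GP21}. Saving values on a stack, and representing identity by designated assignments, are from \cite{BSO26}. We use repetition-free lists in place of stacks so that models can stay finite. The definition of the core is in the spirit of Solovay's shortening of cuts (see \cite{HP93}). Replacing infinitely many axioms by a satisfaction predicate goes back to Kleene \cite{Kle52} and to Craig and Vaught \cite{CV58}.

Reductions to three variables by coding tuples as elements were given by Tarski and Givant \cite{TG87}, by Andr\'eka and N\'emeti \cite{AN13}, and, with finite validity preserved, by Nakamura \cite{Nak23}. Their target logics have commuting quantifiers, which ours lack. A related occurrence of the number three is the undecidability of two-variable logic with three equivalence relations \cite{KO12}.

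\section{First-order models inside closed teams}\label{sec:core}

Fix $k\ge2$ and a vocabulary $\sigma$ with arities at most $k$. Let $\FO^k[\sigma]$ consist of the formulas built from atoms in $v_1,\dots,v_k$, equalities included, by $\neg$, $\land$ and $\exists v_i$. Put $n:=k+2$.

\subsection{Closed teams and their axioms}

Let $\Sigma$ extend $\sigma$ by the following symbols, where $\alpha$ ranges over the finitely many atoms of $\FO^k[\sigma]$ and $1\le i\le k$. Their arities, all at most $k+1$, can be read off the axioms below.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbols & Intended role\\
\midrule
$\Ob$, $\Dat$ & source objects; data, that is, objects and codes\\
$\Sat$ & satisfaction of a code by a $k$-tuple of objects\\
$c_\alpha,\ \cneg,\ \cand,\ \ex_i,\ \wit_i$ & the \emph{data operations}, building codes and witnesses\\
$\Lst,\ \Emp,\ \In,\ \Cons$ & list, empty list, membership, prefixing an entry\\
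$\nil,\ \hd,\ \tl,\ \add$ & operations on lists\\
\bottomrule
\end{tabular}
\end{center}
The first group of axioms concerns data and lists:
\begin{align}
&\Ob(a)\to\Dat(a),\qquad \Dat(f(\bar b))\quad\text{for each data operation }f,\tag{L0}\label{L0}\\
&\Emp(\nil(a)),\qquad \Emp(q)\to\Lst(q)\land\neg\In(b,q),\tag{L1}\label{L1}\\
&\In(b,q)\to b=\hd(q)\lor\In(b,\tl(q)),\tag{L2}\label{L2}\\
&\Dat(a)\land\Lst(q)\to\In(a,q)\lor\Cons(\add(a,q),a,q),\tag{L3}\label{L3}\\
&\Cons(p,a,q)\to\Lst(p)\land\hd(p)=a\land\tl(p)=q.\tag{L4}\label{L4}
\end{align}
The second concerns satisfaction. Here $\bar a=(a_1,\dots,a_k)$, and \eqref{S1}--\eqref{S5} are all asserted under the hypothesis $\Ob(a_1)\land\dots\land\Ob(a_k)$.
\begin{align}
&c_\alpha(e)=c_\alpha(e'),\tag{S0}\label{S0}\\
&\Sat(c_\alpha(e),\bar a)\leftrightarrow\alpha(\bar a),\tag{S1}\label{S1}\\
&\Sat(\cneg(e),\bar a)\leftrightarrow\neg\Sat(e,\bar a),\tag{S2}\label{S2}\\
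&\Sat(\cand(e,e'),\bar a)\leftrightarrow\Sat(e,\bar a)\land\Sat(e',\bar a),\tag{S3}\label{S3}\\
&\Ob(b)\land\Sat(e,\bar a[i:=b])\to\Sat(\ex_i(e),\bar a),\tag{S4}\label{S4}\\
&\Sat(\ex_i(e),\bar a)\to\Ob(\wit_i(e,\bar a))\land\Sat(e,\bar a[i:=\wit_i(e,\bar a)]).\tag{S5}\label{S5}
\end{align}
Each axiom has at most $n$ variables. Rename them into $v_1,\dots,v_n$ and let $\Ax$ be the resulting quantifier-free conjunction.

A \emph{flat term} is one of $v_1,\dots,v_n$, or a function symbol applied to such variables. All arguments of atoms in $\Ax$ are flat. A \emph{flat substitution} is an $n$-tuple $\gamma=(\tau_1,\dots,\tau_n)$ of flat terms. There are finitely many of these, and each acts on the $n$-tuples of a $\Sigma$-structure by $\gamma(s):=(\tau_1(s),\dots,\tau_n(s))$.

\begin{definition}
A \emph{closed team} is a pair $(\fN,T)$, where $\fN$ is a $\Sigma$-structure and $T\subseteq N^n$ is a nonempty set, closed under all flat substitutions, whose members all satisfy $\Ax$.
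\end{definition}

Call $X\subseteq N$ \emph{guarded} if all its elements occur in a single tuple of $T$. Closure under flat substitutions has two immediate consequences.
\begin{itemize}
\item If $X$ is guarded, then $T$ contains every $n$-tuple whose entries are elements of $X$ or values of function symbols at arguments from $X$.
\item Every axiom is true when its variables take values in one guarded set.
\end{itemize}
On other tuples the axioms may fail, so we check guardedness whenever we use them.

\subsection{A definable core}

Fix a closed team. Write $a\preceq q$ if
\[
(q,b_2,\dots,b_n)\in T\ \Longrightarrow\ (a,b_2,\dots,b_n)\in T\qquad\text{for all }b_2,\dots,b_n.
\]
This relation is reflexive and transitive. Since $T$ is closed under permutations, $a\preceq q$ allows us to replace an occurrence of $q$ by $a$ at any position. Flat substitutions also give $\hd(q)\preceq q$ and $\tl(q)\preceq q$.

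Call $q$ a \emph{sound list} if $\Lst(q)$ holds, $\{q\}$ is guarded, and $b\preceq q$ for every $b$ such that $\{b,q\}$ is guarded and $\In(b,q)$ holds.

\begin{lemma}[Storage]\label{lem:store}
Suppose that $q$ is a sound list, $\Dat(a)$ holds, and $\{a,q\}$ is guarded. Then some $p\in\{q,\add(a,q)\}$ is a sound list with $a\preceq p$ and $q\preceq p$.
\end{lemma}

\begin{proof}
If $\In(a,q)$, then $a\preceq q$ by soundness, and $p:=q$ works.

Otherwise put $p:=\add(a,q)$. The set $\{p,a,q\}$ is guarded, so \eqref{L3} and \eqref{L4} give $\Lst(p)$, $\hd(p)=a$ and $\tl(p)=q$. Thus $a\preceq p$ and $q\preceq p$. To see that $p$ is sound, let $\{b,p\}$ be guarded and $\In(b,p)$. By \eqref{L2}, either $b=a$ or $\In(b,q)$. In the first case $b\preceq p$. In the second, $\{b,q\}$ is guarded because $q\preceq p$, and the soundness of $q$ gives $b\preceq q\preceq p$.
\end{proof}

An \emph{object tuple} is an $s\in T$ such that $s_1,\dots,s_k$ satisfy $\Ob$. For such $s$, write $s^\circ:=(s_1,\dots,s_k)$. Say that $q$ \emph{stores} $s$ if $q$ is a sound list and $s_i\preceq q$ for all $i\le k$. The \emph{core} of $s$ is
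\[
C(s):=\{a\in N:\ \Dat(a),\text{ and }\{a,q\}\text{ is guarded for every }q\text{ that stores }s\}.
\]
This is a first-order definition in $(\fN,T)$ with parameters $s^\circ$.

\begin{lemma}[Core lemma]\label{lem:core}
For every object tuple $s$, the set $C(s)$ contains $s_1,\dots,s_k$, is closed under the data operations, and satisfies $C(s)^n\subseteq T$.
\end{lemma}

\begin{proof}
We first find a list that stores $s$. By \eqref{L0}, the elements $s_1,\dots,s_k$ satisfy $\Dat$. Put $q_0:=\nil(s_1)$. Then $\{s_1,\dots,s_k,q_0\}$ is guarded, and $q_0$ is sound by \eqref{L1}. Suppose that $q_{i-1}$ is sound and $\{s_1,\dots,s_k,q_{i-1}\}$ is guarded. Lemma~\ref{lem:store} gives a sound $q_i$ with $s_i,q_{i-1}\preceq q_i$. As $q_i$ is $q_{i-1}$ or $\add(s_i,q_{i-1})$, the set $\{s_1,\dots,s_k,q_i\}$ is again guarded. By transitivity, $q_k$ stores $s$.

Now let $q$ be any list that stores $s$. Replacing one entry of $(q,\dots,q)\in T$ by $s_i$ shows that $\{s_i,q\}$ is guarded. Hence $s_1,\dots,s_k\in C(s)$.

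Take $a_1,\dots,a_m\in C(s)$. Starting from $q$, apply Lemma~\ref{lem:store} to $a_1,\dots,a_m$ in turn. This is possible because each list obtained still stores $s$, and so forms a guarded set with the next $a_j$. We end with a sound $p$ such that $q,a_1,\dots,a_m\preceq p$. Replacing the entries of $(p,\dots,p)\in T$ one at a time gives
\begin{equation}\label{eq:cube}
\{q,a_1,\dots,a_m\}^n\subseteq T .
\end{equation}
Since some $q$ stores $s$, the case $m=n$ yields $C(s)^n\subseteq T$.

Finally, let $f$ be a data operation of arity $m$. Then $m\le n-1$, so $\{q,a_1,\dots,a_m\}$ is guarded by \eqref{eq:cube}. It follows that $\{f(a_1,\dots,a_m),q\}$ is guarded, and \eqref{L0} gives $\Dat(f(a_1,\dots,a_m))$. As $q$ was an arbitrary list storing $s$, we have $f(a_1,\dots,a_m)\in C(s)$.
\end{proof}

Let $\fA_s$ be the $\sigma$-structure induced by $\fN$ on the elements of $C(s)$ that satisfy $\Ob$. It contains $s_1,\dots,s_k$, and its definition refers to no source formula.

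\subsection{Encoding and decoding}

We evaluate $\FO^k[\sigma]$ at object tuples in the manner of dependence logic. Atoms and Boolean connectives are read as usual, and
\[
s\Vdash\exists v_i\,\varphi\iff s'\Vdash\varphi\text{ for some object tuple }s'\text{ with }s'_j=s_j\text{ for all }j\in\{1,\dots,k\}\setminus\{i\}.
\]
The witness $s'$ ranges over the whole team, and may leave the core of $s$.

\begin{lemma}[Forward connection]\label{lem:fwd1}
For every $\sigma$-structure $\fA$ and $\bar a\in A^k$ there are a closed team of the form $(\fN,N^n)$ and an object tuple $s$ with $(\fA_s,s^\circ)=(\fA,\bar a)$. If $A$ is finite, so is $N$.
\end{lemma}

\begin{proof}
Let $D$ be the disjoint union of $A$ and $\mathcal P(A^k)$. Let $N$ be the disjoint union of $D$ and the set of finite repetition-free lists over $D$. Interpret $\sigma$ as in $\fA$, and interpret $\Ob$, $\Dat$ and $\Lst$ as $A$, $D$ and the set of lists.

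The predicate $\Emp$ holds of the empty list only, $\In$ is membership in a list, and $\Cons(p,a,q)$ says that the list $p$ is the list $q$ prefixed by $a$. The value $\add(a,q)$ is this $p$ if it exists, and $\hd,\tl$ are head and tail on nonempty lists. All other values of $\add,\hd,\tl$, and all values of $\nil$, are the empty list.

For $e\in N$, put $\|e\|:=e$ if $e\in\mathcal P(A^k)$, and $\|e\|:=\varnothing$ otherwise. Let $\Sat(e,\bar b)$ mean $\bar b\in\|e\|$. Let $c_\alpha$ be constant, with the subset of $A^k$ defined by $\alpha$ as its value. Put
\begin{gather*}
\cneg(e):=A^k\setminus\|e\|,\qquad \cand(e,e'):=\|e\|\cap\|e'\|,\\
\ex_i(e):=\{\bar b\in A^k:\bar b[i:=c]\in\|e\|\text{ for some }c\in A\}.
\end{gather*}
Choose $\wit_i(e,\bar b)$ to be such a $c$ if $\bar b\in\ex_i(e)$, and any element of $A$ otherwise.

All axioms now hold on all tuples. Extend $\bar a$ to any $s\in N^n$. Every pair is guarded, so $C(s)=D$ and $\fA_s=\fA$.
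\end{proof}

\begin{lemma}[Backward connection]\label{lem:bwd1}
In every closed team, for every object tuple $s$ and every $\varphi\in\FO^k[\sigma]$,
\[
s\Vdash\varphi\iff\fA_s\models\varphi[s^\circ].
\]
\end{lemma}

\begin{proof}
Extend the notation $c_\alpha$ to a unary term $c_\varphi$ for each formula:
\[
c_{\neg\varphi}(e):=\cneg(c_\varphi(e)),\quad
c_{\varphi\land\psi}(e):=\cand(c_\varphi(e),c_\psi(e)),\quad
c_{\exists v_i\varphi}(e):=\ex_i(c_\varphi(e)).
\]
By Lemma~\ref{lem:core}, every $c_\varphi(s_1)$ lies in $C(s)$, and the axioms hold for all arguments from $C(s)$. Induction on $\varphi$ therefore gives
\begin{equation}\label{eq:sat}
\Sat(c_\varphi(s_1),\bar a)\iff\fA_s\models\varphi[\bar a]\qquad\text{for all $k$-tuples $\bar a$ from }\fA_s .
\end{equation}
The atomic and Boolean steps are \eqref{S1}--\eqref{S3}. In the quantifier step, \eqref{S4} gives the direction from right to left. The converse follows from \eqref{S5}, whose witness lies in $\fA_s$ because $C(s)$ is closed under $\wit_i$.

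Suppose that two object tuples $s,s'$ have a common entry. Applying \eqref{S0} within each tuple gives $c_\alpha(s_1)=c_\alpha(s'_1)$ for all atoms $\alpha$. Hence $c_\varphi(s_1)=c_\varphi(s'_1)$ for all $\varphi$, and \eqref{eq:sat} yields
\begin{equation}\label{eq:overlap}
\fA_s\models\varphi[\bar a]\iff\fA_{s'}\models\varphi[\bar a]\qquad\text{whenever $\bar a$ lies in both structures.}
\end{equation}

We now prove the lemma by induction on formulas, for all $s$ at once. Only the case $\psi=\exists v_i\,\varphi$ needs an argument. Since $k\ge2$, we can fix $j\le k$ with $j\ne i$.

Suppose $\fA_s\models\psi[s^\circ]$, with witness $b$. Choose $s'\in C(s)^n\subseteq T$ with $s'^\circ=s^\circ[i:=b]$. The tuples $s,s'$ share their $j$-th entry, so \eqref{eq:overlap} gives $\fA_{s'}\models\varphi[s'^\circ]$. By induction $s'\Vdash\varphi$, and thus $s\Vdash\psi$.

Conversely, let $s'$ witness $s\Vdash\psi$. By induction $\fA_{s'}\models\varphi[s'^\circ]$. The tuple
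\[
\bar a:=s^\circ[i:=s_j]=s'^\circ[i:=s_j]
\]
lies in both $\fA_s$ and $\fA_{s'}$, and $\fA_{s'}\models\psi[\bar a]$. By \eqref{eq:overlap}, $\fA_s\models\psi[\bar a]$. As $v_i$ is not free in $\psi$, this means $\fA_s\models\psi[s^\circ]$.
\end{proof}

\section{Translating $\FO^k$ into three-variable dependence logics}\label{sec:three}

\subsection{The main result}

We keep $k$, $n$, $\sigma$ and $\Sigma$ as above. A model for $\FO^k[\sigma]$ is a pair $(\fA,\bar a)$ with $\bar a\in A^k$.

\begin{theorem}\label{thm:k}
Let $L$ be $\LE$, $\LC$ or $\LI$, let $k\ge2$, and let $\sigma$ have arities at most $k$. There is a conservative definable translation of $\FO^k[\sigma]$ into $L_3$, computable from $k$ and $\sigma$. Its formula map commutes with the Boolean connectives, introduces no atoms other than predicate atoms, and runs in linear time for fixed $k$ and $\sigma$.
\end{theorem}

We first represent closed teams by algebras with two unary functions. We then represent these algebras in each of the three logics.

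\subsection{Closed teams as unary algebras}

Consider structures $\fQ$ with two unary functions $\sa,\sbb$ and with unary predicates $\Pair$, $\Tup$, and $\widehat R$ for each relation symbol $R\in\Sigma$. A word $\omega$ over $\{\sa,\sbb\}$ denotes a composite function, with the rightmost letter applied first. \emph{Unary formulas} are evaluated at one element $u$. They are generated by
\[
\chi::=P(\omega u)\mid\omega u=\omega'u\mid\neg\chi\mid\chi\land\chi\mid\Diamond_\omega\chi,
\]
where $\Diamond_\omega\chi$ holds at $u$ iff $\chi$ holds at some $u'$ with $\omega u'=\omega u$.

Introduce the names $\ell$ and $r$, a name $\widehat f$ for each function symbol $f\in\Sigma$, and a name $\langle\gamma\rangle$ for each flat substitution $\gamma$. List all these names as $g_1,\dots,g_m$, and let $g_i$ abbreviate the word $\sbb\sa^i$. If $\bar\tau$ is a nonempty tuple of fewer than $n$ flat terms, $\langle\bar\tau\rangle$ is formed by repeating the last term until the length is $n$. Define further words by
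\begin{gather*}
\lambda:=\sa\sa\ell,\qquad\rho:=\sa r,\qquad
\pr_1:=\ell^{\,n-1},\qquad\pr_j:=r\ell^{\,n-j}\quad(2\le j\le n),\\
|v_j|:=\pr_j,\qquad|f(\bar v)|:=\widehat f\langle\bar v\rangle .
\end{gather*}
Thus each flat term $\tau$ has a word $|\tau|$. We translate $\Ax$ and $\FO^k[\sigma]$ into unary formulas by letting $\flat$ commute with the Boolean connectives and setting
\begin{align*}
R(\bar\tau)^\flat&:=\widehat R(\langle\bar\tau\rangle u),\qquad\qquad
(\tau=\tau')^\flat:=(|\tau|u=|\tau'|u),\\
(\exists v_i\,\varphi)^\flat&:=\Diamond_{\langle v_1,\dots,v_{i-1},v_{i+1},\dots,v_k\rangle}\bigl(\Tup(u)\land\Ob(v_i)^\flat\land\varphi^\flat\bigr).
\end{align*}
Let $\chi_1:=\Tup(u)\land\bigwedge_{i\le k}\Ob(v_i)^\flat$, and let $\chi_0$ be
\[
\Tup(u)\to\Ax^\flat\land\bigwedge_{j=0}^{n-2}\Pair(\ell^ju)\land
\bigwedge_{\gamma=(\tau_1,\dots,\tau_n)}\Bigl(\Tup(\langle\gamma\rangle u)\land\bigwedge_{j=1}^n\pr_j\langle\gamma\rangle u=|\tau_j|u\Bigr).
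\]
A \emph{tuple algebra} is a pair $(\fQ,u_0)$ such that $\chi_0$ holds everywhere, $\chi_1$ holds at $u_0$, and for all $u,u'$,
\begin{equation}\tag{Key}\label{key}
\Pair(u)\land\Pair(u')\land\lambda u=\lambda u'\land\rho u=\rho u'\ \to\ u=u'.
\end{equation}

In a tuple algebra put $\bar u:=(\pr_1u,\dots,\pr_nu)$. The map $u\mapsto\bar u$ is injective on $\Tup$. Indeed, suppose $u,u'\in\Tup$ and $\bar u=\bar u'$. Then $\ell^{n-1}u=\ell^{n-1}u'$, and $r\ell^ju=r\ell^ju'$ for $0\le j\le n-2$. So \eqref{key} gives $\ell^ju=\ell^ju'$ successively for $j=n-2,\dots,0$.

For $\bar a\in Q^j$ with $1\le j\le n$, let $[\bar a]$ be the unique $u\in\Tup$ with $\bar u=(a_1,\dots,a_j,a_j,\dots,a_j)$, if there is one. Define a $\Sigma$-structure $\fN_\fQ$ on $Q$, and a set of tuples $T_\fQ$, by
\[
f(\bar a):=\widehat f[\bar a],\qquad R(\bar a):\iff\widehat R([\bar a]),\qquad T_\fQ:=\{\bar u:u\in\Tup\}.
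\]
If $[\bar a]$ does not exist, we put $f(\bar a):=a_1$ and let $R(\bar a)$ be false. All these definitions are first-order in $\fQ$.

\begin{lemma}[Decoding]\label{lem:bwd2}
If $(\fQ,u_0)$ is a tuple algebra, then $(\fN_\fQ,T_\fQ)$ is a closed team and $\bar u_0$ is an object tuple. Whenever $u\in\Tup$ and $\bar u$ is an object tuple, $\bar u\Vdash\varphi$ iff $\fQ,u\models\varphi^\flat$.
\end{lemma}

\begin{proof}
Let $u\in\Tup$. For a tuple $\bar v$ of variables, $\chi_0$ says that $\langle\bar v\rangle u=[\bar v(\bar u)]$. By the definition of $\fN_\fQ$, it follows that $|\tau|u=\tau(\bar u)$ for every flat term $\tau$. Using $\chi_0$ again, we get $\langle\bar\tau\rangle u=[\bar\tau(\bar u)]$ for every tuple $\bar\tau$ of at most $n$ flat terms. In particular, $T_\fQ$ is closed under flat substitutions.

These identities show that an atom with flat arguments holds of $\bar u$ iff its translation holds at $u$. So $\chi_0$ makes $\Ax$ true on $T_\fQ$, and $\chi_1$ makes $\bar u_0$ an object tuple. They also show, for $u,u'\in\Tup$, that $\langle\bar v\rangle u=\langle\bar v\rangle u'$ iff $\bar u$ and $\bar u'$ agree on the coordinates listed in $\bar v$. Hence the clause for $(\exists v_i\varphi)^\flat$ is exactly the clause for $\Vdash$, and the last claim follows by induction on $\varphi$.
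\end{proof}

We call $(\fA_{\bar u_0},\bar u_0^\circ)$ the \emph{source model of} $(\fQ,u_0)$. It is interpreted in $(\fQ,u_0)$ by fixed formulas.

\begin{lemma}[Encoding]\label{lem:fwd2}
Every $(\fA,\bar a)$ is isomorphic to the source model of a tuple algebra that satisfies
\begin{equation}\tag{Sep}\label{sep}
\rho u\notin\{\lambda u,\ \sa\lambda u,\ \sbb\lambda u\}\qquad\text{for all }u\in\Pair .
\end{equation}
The algebra can be chosen finite if $\fA$ is finite.
\end{lemma}

\begin{proof}
Take $(\fN,N^n)$ and $s$ from Lemma~\ref{lem:fwd1}. Let $Q_0$ be the disjoint union of $N=N^1,N^2,\dots,N^n$. We let the names $g_1,\dots,g_m$ act on $Q_0$. On tuples of length at least two, $\ell$ deletes the last entry and $r$ returns it. On $n$-tuples, $\widehat f$ applies $f$ to the initial entries and $\langle\gamma\rangle$ acts as $\gamma$. In all remaining cases they act as the identity. Let $g_0$ be the identity as well, and put
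\[
Q:=Q_0\times\mathbb Z_{m+1},\qquad\sa(c,i):=(c,i+1),\qquad\sbb(c,i):=(g_ic,0).
\]
Identify $Q_0$ with layer $0$. There the word $\sbb\sa^i$ acts as $g_i$. All predicates are confined to this layer: $\Pair$ is the set of tuples of length at least two, $\Tup$ is $N^n$, and $\widehat R$ is the set of $n$-tuples whose initial entries satisfy $R$. Let $u_0:=s$.

On $N^n$ the word $\pr_j$ is the $j$-th projection and $|\tau|$ computes $\tau$. So $\chi_0$ holds everywhere and $\chi_1$ holds at $u_0$. For $c\in\Pair$ we have $\lambda c=(\ell c,2)$ and $\rho c=(rc,1)$, which gives \eqref{key}. The elements $\lambda c,\sa\lambda c,\sbb\lambda c$ lie in layers $2,3,0$ modulo $m+1$. None of these is layer $1$, since $m\ge2$. This gives \eqref{sep}.

Finally, $T_\fQ=N^n$, the structure $\fN_\fQ$ agrees with $\fN$ on $N$, and no element outside $N$ is guarded or satisfies $\Dat$. The core of $s$ is therefore unchanged.
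\end{proof}

\subsection{Equality and conditional dependence}\label{sec:ec}

These two logics can be treated together. A \emph{letter} is a fresh ternary predicate applied to $(x,y,z)$, so it can select any subset of a team. We use letters $d$, $o_\sa$, $o_\sbb$, and $o_P$ for each unary predicate $P$ of a tuple algebra. For a letter $o$ and a permutation $\xi,\eta,\zeta$ of $x,y,z$, put
\[
\Fun(o;\xi,\eta):=
\begin{cases}
\All\bigl(o\to D^o_\xi\eta\bigr)&\text{in }\LC,\\[2pt]
\All\bigl(o\to\E_{\xi\eta}(\zeta=\xi\land D_{\xi\zeta}\eta)\bigr)&\text{in }\LE .
\end{cases}
\]
Both versions imply that two $o$-assignments agreeing on $\xi$ agree on $\eta$. In the second version, the witnesses for the two assignments agree on $\xi$ and on $\zeta$, and therefore on $\eta$.

Let $\Gamma_{\rm fun}$ be the conjunction of
\begin{gather}
\Fun(d;y,x),\quad\Fun(d;z,y),\quad\Fun(d;x,z),\quad\Fun(o_\sa;x,y),\quad\Fun(o_\sbb;y,z),\label{eq:fun}\\
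\All\bigl((o_\sa\to\E_xd\land\E_yd)\land(o_\sbb\to\E_yd\land\E_zd)\land(d\to\E_xo_\sa\land\E_yo_\sbb)\bigr).\label{eq:total}
\end{gather}
The five ordered pairs of variables in \eqref{eq:fun} are distinct. This will matter for $\LE$, and it is the reason for working with only two functions.

Suppose $\cN\models\Gamma_{\rm fun}$. Following \cite[Section~4.2]{BSO26}, we take the set $Q$ of $d$-assignments as a new domain. By \eqref{eq:fun}, two members of $Q$ that agree on one variable are equal. Write $[s]_\xi$ for the member of $Q$ that agrees with $s$ on $\xi$, if there is one. Equations between such expressions will include the assertion that both sides exist. By \eqref{eq:fun} and \eqref{eq:total}, the sets
\[
\{([s]_x,[s]_y):s\models o_\sa\}\qquad\text{and}\qquad\{([s]_y,[s]_z):s\models o_\sbb\}
\]
are the graphs of total functions $\sa$ and $\sbb$ on $Q$. With $P:=\{u\in Q:u\models o_P\}$, we obtain a structure $\fQ(\cN)$ interpreted in $\cN$.

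The formula $e_{\xi\eta}:=\E_{\xi\eta}d$ holds at $s$ iff $[s]_\xi=[s]_\eta$. For $h\in\{\sa,\sbb\}$ and words $\omega$, with $\varepsilon$ the empty word, define
\begin{gather*}
\Step_\sa:=\E_{yz}\bigl(e_{xy}\land\E_{xz}(e_{yz}\land o_\sa)\bigr),\qquad\Step_\sbb:=\E_{yz}o_\sbb,\\
Y_\varepsilon:=e_{xy},\qquad Z_{h\omega}:=\E_{xz}(Y_\omega\land\Step_h),\qquad Y_{h\omega}:=\E_{xy}(e_{yz}\land Z_{h\omega}).
\end{gather*}
If $s',s''$ are the successive witnesses for $\Step_\sa$ at $s$, then
\[
[s]_z=[s'']_z=[s'']_y=\sa[s'']_x=\sa[s']_x=\sa[s']_y=\sa[s]_y .
\]
Likewise $\Step_\sbb$ implies $[s]_z=\sbb[s]_y$. Induction on words now gives
\begin{equation}\label{eq:sound}
s\models Y_\omega\ \Longrightarrow\ [s]_y=\omega[s]_x,\qquad\qquad
s\models Z_\omega\ \Longrightarrow\ [s]_z=\omega[s]_x .
\end{equation}

Let $\Omega$ be the finite set of words used in $\chi_0$, in $\chi_1$, and in the clauses defining $\flat$. Put
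\[
\Gamma_{\rm word}:=\All\Bigl(d\to\bigwedge_{\omega\in\Omega}\E_xY_\omega\Bigr)\land
\All\bigl(d\land o_\Pair\to\E_x(Y_\lambda\land Z_\rho\land D_{yz}x)\bigr).
\]
Translate unary formulas with words in $\Omega$ by letting $*$ commute with the Boolean connectives and setting
\begin{gather*}
P(\omega u)^*:=\E_x\bigl(Y_\omega\land\E_y(d\land o_P)\bigr),\qquad
(\omega u=\omega'u)^*:=\E_x(Y_\omega\land Y_{\omega'}),\\
(\Diamond_\omega\chi)^*:=\E_x\bigl(Y_\omega\land\E_y(Y_\omega\land\chi^*)\bigr).
\end{gather*}

\begin{lemma}[Forward connection]\label{lem:fwd3}
Let $\fQ$ satisfy \eqref{key} and \eqref{sep}. In each of $\LC$ and $\LE$ there is a model $\cN$ of $\Gamma_{\rm fun}\land\Gamma_{\rm word}$ with $\fQ(\cN)\cong\fQ$. It is finite if $Q$ is finite.
\end{lemma}

\begin{proof}
The domain is $Q\times\{x,y,z\}$. We call the second component of an element its \emph{color}. Write $\lfloor u_1,u_2,u_3\rfloor$ for the assignment giving $x,y,z$ the values $(u_1,x),(u_2,y),(u_3,z)$. For $\LC$, the team consists of
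\begin{itemize}
\item the \emph{basic assignments} $\lfloor u',u,u\rfloor$, $\lfloor u',u,\sa u\rfloor$ and $\lfloor u',u,\sbb u\rfloor$, for all $u,u'\in Q$;
\item the \emph{key assignments} $\lfloor u,\lambda u,\rho u\rfloor$, for $u\in\Pair$.
\end{itemize}
Let $d$, $o_\sa$ and $o_\sbb$ hold exactly at the assignments of the form $\lfloor u,u,u\rfloor$, $\lfloor u,\sa u,\sa u\rfloor$ and $\lfloor u,u,\sbb u\rfloor$, respectively. Let $o_P$ hold exactly at $\lfloor u,u,u\rfloor$ for $u\in P$. Then $\Gamma_{\rm fun}$ holds, and $u\mapsto\lfloor u,u,u\rfloor$ is an isomorphism from $\fQ$ to $\fQ(\cN)$.

The formula $\Step_h$ holds at every $\lfloor u',u,hu\rfloor$. For $h=\sbb$ the witness is $\lfloor u,u,\sbb u\rfloor$. For $h=\sa$ the witnesses are $\lfloor u,u,\sa u\rfloor$ and $\lfloor u,\sa u,\sa u\rfloor$. By induction on words, $Y_\omega$ holds at all team members of the form $\lfloor u,\omega u,\cdot\rfloor$, and, for nonempty $\omega$, $Z_\omega$ holds at all those of the form $\lfloor u,\cdot,\omega u\rfloor$. In the inductive step, the basic assignment $\lfloor u,\omega u,h\omega u\rfloor$ witnesses $Z_{h\omega}$, and then $\lfloor u,h\omega u,h\omega u\rfloor$ witnesses $Y_{h\omega}$.

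So $\lfloor u,\omega u,\omega u\rfloor$ is a witness for the first conjunct of $\Gamma_{\rm word}$. For the second, take the key assignment of $u$, which satisfies $Y_\lambda\land Z_\rho$. No basic assignment agrees with it on $y,z$, by \eqref{sep}. No other key assignment does, by \eqref{key}. Hence it satisfies $D_{yz}x$.

For $\LE$ we enlarge this team. For each formula $\Fun(o;\xi,\eta)$ in \eqref{eq:fun} and each $o$-assignment $s$, add the \emph{auxiliary assignment} $s[\zeta:=s(\xi)]$, and make all letters false at it. Its $\zeta$-value has color $\xi$, while its other two values have their own colors. Any assignment agreeing with it on $\xi,\zeta$ is therefore auxiliary for the same ordered pair $(\xi,\eta)$, and hence for the same letter $o$. That assignment comes from an $o$-assignment agreeing with $s$ on $\xi$, so it has the same $\eta$-value. Thus $D_{\xi\zeta}\eta$ holds at $s[\zeta:=s(\xi)]$, which proves \eqref{eq:fun}.

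The remaining constraints have letters as antecedents, so they hold vacuously at auxiliary assignments. Their old witnesses still work, provided that $D_{yz}x$ stays true at key assignments. By the colors, an auxiliary assignment agreeing with a key assignment on $y,z$ would have $\zeta=x$. Its values at $y,z$ would then be those of a basic assignment, contrary to \eqref{sep}.
\end{proof}

\begin{lemma}[Backward connection]\label{lem:bwd3}
Let $\cN\models\Gamma_{\rm fun}\land\Gamma_{\rm word}$, in either logic. Then $\fQ(\cN)$ satisfies \eqref{key}. Moreover, if $[s]_x=u$ and $\chi$ is a unary formula with words in $\Omega$, then
\[
\cN,s\models\chi^*\iff\fQ(\cN),u\models\chi .
\]
\end{lemma}

\begin{proof}
Suppose $u,u'\in\Pair$ have the same images under $\lambda$ and under $\rho$. By \eqref{eq:sound}, their witnesses for the second conjunct of $\Gamma_{\rm word}$ agree on $y$ and $z$. They then agree on $x$. So $u(x)=u'(x)$, and $u=u'$.

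Let $\omega\in\Omega$ and $u\in Q$. By the first conjunct and \eqref{eq:sound}, some assignment $t$ with $([t]_x,[t]_y)=(u,\omega u)$ belongs to the team and satisfies $Y_\omega$. The truth of $Y_\omega$ depends only on the values of $x$ and $y$. Together with \eqref{eq:sound}, this shows that $Y_\omega$ holds at $t$ \emph{exactly} when $[t]_y=\omega[t]_x$, and that every pair $(u,\omega u)$ is realized.

The two atomic cases of the equivalence follow at once, and the Boolean cases are immediate. In $(\Diamond_\omega\chi)^*$, the outer modality moves to an assignment representing $(u,\omega u)$. The inner one then ranges over assignments representing precisely the pairs $(u',\omega u)$ with $\omega u'=\omega u$. The induction hypothesis applies to each of these.
\end{proof}

For these two logics, our side condition is
\[
\Gamma:=\Gamma_{\rm fun}\land\Gamma_{\rm word}\land\All(d\to\chi_0^*)\land d\land\chi_1^* .
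\]
By Lemma~\ref{lem:bwd3}, $\cN,s\models\Gamma$ implies that $(\fQ(\cN),s)$ is a tuple algebra. By the two lemmas together, every tuple algebra satisfying \eqref{sep} arises in this way up to isomorphism, and from a finite model if it is finite.

\subsection{Independence}\label{sec:ind}

For $\LI$ we use the three-variable case of the quotient construction of \cite{BSO26}. As before, $\xi,\eta,\zeta$ ranges over the permutations of $x,y,z$. In this subsection $e_{\xi\eta}$ is an atom $R_{\xi\eta}(\xi,\eta)$ with its own fresh predicate. Let $\Gamma_{\rm quot}$ be the conjunction of
\[
\All(I_xy\land I_{xy}z),\qquad\All(e_{\xi\eta}\leftrightarrow e_{\eta\xi}),\qquad\All\E_\xi e_{\xi\eta},\qquad\All(e_{\xi\eta}\land e_{\eta\zeta}\to e_{\xi\zeta}).
\]

\begin{lemma}[{\cite[Lemma~2.2 and Corollary~2.5]{BSO26}}]\label{lem:bso}
In a model of $\Gamma_{\rm quot}$, the team is the product of the ranges of $x,y,z$. Form the graph on the disjoint union of these ranges whose edges are given by the relations $R_{\xi\eta}$. Every connected component meets each of the three ranges, and $e_{\xi\eta}$ holds at $s$ iff $s(\xi)$ and $s(\eta)$ lie in the same component.
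\end{lemma}

Let $Q$ be the set of components. It is interpretable as the range of $x$, modulo the relation of having a common neighbor in the range of $y$.

We present a tuple algebra by binary relations: the graphs $S^\sa,S^\sbb$ of its functions, and a relation $S^P$ for each unary predicate, reading $P(\xi)$ as $\exists\eta\,S^P(\xi,\eta)$. For each of these relations $S$ and each ordered pair of distinct variables, take an atom $S_{\xi\eta}$ with a fresh predicate and arguments $(\xi,\eta)$. Let $\Gamma_{\rm coh}$ be the conjunction of the formulas
\[
\All\bigl(e_{\eta\zeta}\to(S_{\xi\eta}\leftrightarrow S_{\xi\zeta})\bigr),\qquad
\All\bigl(e_{\xi\zeta}\to(S_{\xi\eta}\leftrightarrow S_{\zeta\eta})\bigr).
\]

Assume $\Gamma_{\rm quot}\land\Gamma_{\rm coh}$. Let $b,b'$ be $\eta$-values in one component, and choose a $\zeta$-value $c$ in that component. For every $\xi$-value $a$, the team contains $(a,b,c)$ and $(a,b',c)$, so
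\[
S_{\xi\eta}(a,b)\iff S_{\xi\zeta}(a,c)\iff S_{\xi\eta}(a,b').
\]
The first argument is treated in the same way. Hence each $S_{\xi\eta}$ induces a relation on $Q$. By $\Gamma_{\rm coh}$, this relation does not change when one index is replaced by the third variable. Such replacements connect all six ordered pairs, so we obtain a single relation $S$ on $Q$.

Let $\psi$ be a first-order formula in $x,y,z$ over these relations in which no atom repeats a variable. Obtain $\psi^I$ by replacing $S(\xi,\eta)$ by $S_{\xi\eta}$, $\xi=\eta$ by $e_{\xi\eta}$, and $\exists\xi$ by $\E_{\eta\zeta}$. Then $\psi^I$ holds at $s$ iff $\psi$ holds of the components of $s(x),s(y),s(z)$. This is an induction on $\psi$. The atoms have just been treated, and the quantifier step holds because the team is a product and every component meets every range.

All the conditions on tuple algebras can be written in this form. The equation $\eta=\omega\xi$ is expressed by
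\[
G_\varepsilon(\xi,\eta):=(\xi=\eta),\qquad G_{h\omega}(\xi,\eta):=\exists\zeta\bigl(G_\omega(\xi,\zeta)\land S^h(\zeta,\eta)\bigr),
\]
and $\omega\xi=\omega\eta$ by $H_\omega(\xi,\eta):=\exists\zeta(G_\omega(\xi,\zeta)\land G_\omega(\eta,\zeta))$. The unary formulas $P(\omega u)$, $\omega u=\omega'u$ and $\Diamond_\omega\chi$, evaluated at $\xi$, become
\[
\exists\eta(G_\omega(\xi,\eta)\land P(\eta)),\qquad
\exists\eta(G_\omega(\xi,\eta)\land G_{\omega'}(\xi,\eta)),\qquad
\exists\eta(H_\omega(\xi,\eta)\land\chi(\eta)).
\]
Condition \eqref{key} becomes $\forall x\forall y(\Pair(x)\land\Pair(y)\land H_\lambda(x,y)\land H_\rho(x,y)\to x=y)$. Three variables also suffice to say that $S^\sa$ and $S^\sbb$ are graphs of total functions.

Let $\psi_0(x)$ be the conjunction of this last statement, \eqref{key}, $\forall x\,\chi_0(x)$ and $\chi_1(x)$. For $\LI$ we put
\[
\Gamma:=\Gamma_{\rm quot}\land\Gamma_{\rm coh}\land\psi_0^I,\qquad\chi^*:=\chi(x)^I .
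\]
Each pointed model $(\cN,s)$ of $\Gamma$ then interprets a tuple algebra, with the component of $s(x)$ as $u_0$, and $\chi^*$ holds at $s$ iff $\chi$ holds at $u_0$. Conversely, a tuple algebra $(\fQ,u_0)$ is obtained from the full team $Q^3$ at the point $(u_0,u_0,u_0)$. Here each $R_{\xi\eta}$ is identity, each $S_{\xi\eta}$ is $S$, and $S^P=P\times Q$. This model is finite if $Q$ is.

\subsection{The translation from $\FO^k$ into $L_3$}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Take $\Gamma$ and $*$ from Section~\ref{sec:ec} or~\ref{sec:ind}, and put $\tr(\varphi):=(\varphi^\flat)^*$. A pointed model $(\cN,s)$ of $\Gamma$ interprets a tuple algebra $(\fQ,u_0)$. Let $\F(\cN,s)$ be the source model of that algebra. Then $\F$ is a composite of interpretations. By the correctness of $*$ and Lemmas~\ref{lem:bwd2} and~\ref{lem:bwd1},
\[
\cN,s\models\tr(\varphi)\iff\fQ,u_0\models\varphi^\flat\iff\bar u_0\Vdash\varphi\iff\F(\cN,s)\models\varphi .
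\]
This is (T1). Conditions (T2) and (T3) follow from Lemma~\ref{lem:fwd2} and the models constructed in the last two subsections.

All the formulas involved are computed from $k$ and $\sigma$. Once these are fixed, $\tr$ replaces each atom by one of finitely many formulas, and each quantifier by one of finitely many contexts with a single hole. So it runs in linear time. These formulas and contexts contain predicate atoms only.
\end{proof}

\section{Translating all of $\FO(=)$ under one side condition}\label{sec:all}

It remains to translate $\FO[\sigma;\bar w]$ into a single finite-variable logic. We keep the values of the bound variables in a list. To preserve finiteness, we extend the list only when a quantifier chooses an object not already on it. This division into old and new objects is familiar from Hintikka's exclusive reading of the quantifiers \cite{Hin56}.

\subsection{Lists of objects}

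Let $\sigma^+$ extend $\sigma$ by fresh predicates $O$, $\Mem$ and $\Cell$, of arities $1$, $2$ and $3$. Let $\theta(q,\bar w)$ be the conjunction of
\begin{equation}\label{A1}
\neg O(q)\land\forall a\,\neg\Mem(a,q)\land\exists a\,O(a)\land\textstyle\bigwedge_iO(w_i)
\end{equation}
with the universal closures of
\begin{align}
&\Cell(p,a,q)\land\Cell(p,a',q')\to a=a'\land q=q',\label{A2}\\
&\Cell(p,a,q)\to\neg O(p)\land O(a)\land\forall b\,\bigl(\Mem(b,p)\leftrightarrow b=a\lor\Mem(b,q)\bigr),\label{A3}\\
&\neg O(q)\land O(a)\land\neg\Mem(a,q)\to\exists p\,\Cell(p,a,q).\label{A4}
\end{align}
Below, $\psi(q')$ denotes the result of interchanging the variables $q$ and $q'$ throughout $\psi(q)$. Define
\[
\get_0(q,b):=\exists q'\,\Cell(q,b,q'),\qquad
\get_{i+1}(q,b):=\exists a\exists q'\bigl(\Cell(q,a,q')\land\get_i(q',b)\bigr).
\]

Suppose $\fB\models\theta[p_0,\bar c]$. Let $\fB^O$ be the $\sigma$-structure induced on $O$. It is nonempty and contains $\bar c$. Say that $p$ \emph{represents} $(a_1,\dots,a_j)$, where $j\ge0$, if there is a sequence $p_0,p_1,\dots,p_j=p$ with $\Cell(p_i,a_i,p_{i-1})$ for $1\le i\le j$. In that case \eqref{A1} and \eqref{A3} show that $p\notin O$, that all $a_i$ lie in $O$, and that $\Mem(b,p)$ holds exactly for $b\in\{a_1,\dots,a_j\}$. By \eqref{A2}, $\get_{j-i}(p,b)$ holds iff $b=a_i$.

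\subsection{Syntactic translation}

Let $\mu\ge2$ bound the arities in $\sigma$, and choose distinct variables $q,q',a,b_1,\dots,b_\mu$ outside $\bar w$. Let $j\ge0$, and let $\pi$ be a finite partial map from variables to $\{1,\dots,j\}$. For each first-order $\sigma$-formula $\varphi$ whose free variables lie in $\operatorname{dom}\pi\cup\bar w$, we define $\varphi^{j,\pi}(q)$. The definition commutes with the Boolean connectives. For a predicate $R$, or for equality, put
\[
R(y_1,\dots,y_m)^{j,\pi}(q):=\exists b_1\dots\exists b_m\bigl(\delta_1\land\dots\land\delta_m\land R(b_1,\dots,b_m)\bigr),
\]
where $\delta_i$ is $\get_{j-\pi(y_i)}(q,b_i)$ if $y_i\in\operatorname{dom}\pi$, and is $b_i=y_i$ otherwise. For quantifiers put
\begin{equation}\label{eq:quant}
(\exists y\,\psi)^{j,\pi}(q):=\bigvee_{i=1}^j\psi^{j,\pi[y\mapsto i]}(q)\ \lor\
\exists q'\exists a\bigl(\Cell(q',a,q)\land\psi^{j+1,\pi[y\mapsto j+1]}(q')\bigr).
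\end{equation}
These formulas use only the variables $\bar w,q,q',a,b_1,\dots,b_\mu$, and their free variables lie among $q,\bar w$. So they, and $\theta$, can be taken to belong to $\FO^k[\sigma^+]$ for the fixed number $k:=|\bar w|+\mu+3$.

\begin{lemma}[Backward connection]\label{lem:bwd4}
Let $\fB\models\theta[p_0,\bar c]$, and let $p$ represent $(a_1,\dots,a_j)$. Let $g$ be the assignment that sends each $y\in\operatorname{dom}\pi$ to $a_{\pi(y)}$, and each $w_i\notin\operatorname{dom}\pi$ to $c_i$. Then
\[
\fB\models\varphi^{j,\pi}[p,\bar c]\iff\fB^O\models\varphi[g].
\]
\end{lemma}

\begin{proof}
Use induction on $\varphi$, for all $j$, $\pi$ and $p$ at once. For an atom, $\delta_i$ holds exactly when $b_i$ has the value $g(y_i)$. The Boolean cases are immediate.

Consider \eqref{eq:quant}. If one of its first $j$ disjuncts holds, the corresponding $a_i$ is a witness in $\fB^O$, by induction. If the last disjunct holds, with values $p'$ and $b$ for $q'$ and $a$, then $p'$ represents $(a_1,\dots,a_j,b)$. By induction, $b$ is a witness.

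Conversely, let $b\in O$ be a witness for $\exists y\,\psi$. If $b=a_i$ for some $i$, then the $i$-th disjunct holds. Otherwise $\neg\Mem(b,p)$, and \eqref{A4} gives a $p'$ with $\Cell(p',b,p)$. This $p'$ represents $(a_1,\dots,a_j,b)$, so the last disjunct holds.
\end{proof}

\subsection{The translation from $\FO(=)$ into $L_3$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\Gamma_k,\tr_k,\F_k)$ be the translation of $\FO^k[\sigma^+]$ given by Theorem~\ref{thm:k}. Put
\[
\Gamma:=\Gamma_k\land\tr_k(\theta),\qquad\tr(\varphi):=\tr_k(\varphi^{0,\varnothing}).
\]
If $\cN,s\models\Gamma$, then $\F_k(\cN,s)$ is a structure $\fB$ with an assignment satisfying $\theta$. Let $p_0$ and $\bar c$ be the values it gives to $q$ and $\bar w$, and set $\F(\cN,s):=(\fB^O,\bar c)$. This is again an interpretation. Since $p_0$ represents the empty sequence, (T1) follows from Lemma~\ref{lem:bwd4}.

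Given a source model $(\fA,\bar c)$, let $\fB$ be the disjoint union of $\fA$ and the set of finite repetition-free lists over $A$. Interpret $O$ as $A$ and $\Mem$ as membership in a list. Let $\Cell(p,b,p')$ say that the list $p$ extends the list $p'$ by the entry $b$. Then $\theta$ holds of the empty list and $\bar c$, we have $\fB^O=\fA$, and $\fB$ is finite if $\fA$ is. Give the remaining variables arbitrary values and apply (T2) and (T3) for $\F_k$. This yields (T2) and (T3) for $\F$.

The claims about computability and about the form of $\tr$ are inherited from Theorem~\ref{thm:k}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mutual}]
Let the fragment of $L'$ have vocabulary $\sigma$ and variables $\bar w$. Its pointed models are the same as the pointed $(\sigma\cup\{\Tm\})$-structures satisfying $\Tm(\bar w)$. Writing out the semantic clauses gives, effectively, an equivalent first-order formula $\mathrm{ST}_{\bar w}(\varphi)$ for each $\varphi$. This is the faithful translation into $\FO(=)$ of \cite[Proposition~1.5]{BSO26}. Apply Theorem~\ref{thm:main} to $\FO[\sigma\cup\{\Tm\};\bar w]$, add $\tr(\Tm(\bar w))$ to its side condition, and translate $\varphi$ as $\tr(\mathrm{ST}_{\bar w}(\varphi))$.
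\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(b)]
Delete the hypothesis $\neg\Mem(a,q)$ from \eqref{A4}, and delete the first $j$ disjuncts from \eqref{eq:quant}. Lemma~\ref{lem:bwd4} remains true, because now every witness can be appended to the current list. For (T2), use all finite lists over $A$. The formula $\varphi^{0,\varnothing}$ now has size $O(|\varphi|^2)$ and is computable in polynomial time, and $\tr_k$ runs in linear time.
\end{proof}

\section{Limits and discussion}\label{sec:limits}

{\bf Two variables.} The lower bound on the number of variables is a routine application of the decidability of $\mathsf C^2$, two-variable first-order logic with counting quantifiers \cite{GOR97,PST97}.

\begin{proof}[Proof of Theorem~\ref{thm:limits}(a)]
We translate the combined logic over $V=\{x,y\}$ into $\mathsf C^2$, writing $\Tm$ for $\Tm(x,y)$. Predicate atoms, equalities and Boolean connectives stay as they are. The modality $\Dmod_X$ becomes universal quantification over $V\setminus X$, relativized to $\Tm$. For the other atoms, by symmetry we need only treat those with target variable $y$.

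The atom $D_Xy$ is $D_X^\top y$, and $D^\alpha_Xy$ is true if $y\in X$. If $y\notin X$, let $\alpha'$ translate $\alpha$. Let $\beta$ be $\Tm\land\alpha'$ for $X=\{x\}$, and $\exists x(\Tm\land\alpha')$ for $X=\varnothing$. Then $D^\alpha_Xy$ is expressed by
\[
\neg\exists y\,\beta\ \lor\ (\beta\land\exists^{\le1}y\,\beta).
\]
The atom $I_\varnothing y$ is true, and $I_xy$ is expressed by $\forall y((\exists x\,\Tm)\to\Tm)$. If $y\in X$, then $I_Xy$ is expressed by $\exists^{\le1}y\,\exists x\,\Tm$.

So consequence from finitely many premises is decidable in the two-variable fragment. By \eqref{eq:faithful} with $\Phi=\varnothing$, a translation into this fragment would decide first-order validity over one binary predicate, which is undecidable.
\end{proof}

{\bf Finite models and running time.} Clause \eqref{eq:quant} makes the conservative translation exponentially large. The next argument shows why a polynomial one should not be expected.

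\begin{proof}[Proof of Theorem~\ref{thm:limits}(c)]
Fix a source model with two elements. By (T3), it is isomorphic to $\F(\cN,s)$ for one fixed finite pointed model of $\Gamma$. A closed quantified Boolean formula $\beta$ is true iff the source model satisfies $\varphi_\beta:=\exists c\,\beta'$. Here $\beta'$ reads each Boolean variable $p$ as an individual variable, and each atomic occurrence of $p$ as $p=c$. By (T1), $\beta$ is true iff $\cN,s\models\tr(\varphi_\beta)$. On a fixed finite dependence model, a formula is evaluated in polynomial time by computing the extensions of its subformulas. So if $\tr$ runs in polynomial time, a $\mathrm{PSPACE}$-complete problem lies in $\mathrm P$.
\end{proof}

This obstacle arises only when one side condition serves formulas with arbitrarily many variables. On each $\FO^k[\sigma]$, Theorem~\ref{thm:k} is both conservative and linear.

\smallskip
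{\bf Products cannot be forced.} Although the three logics translate into each other, the product constraint available in $\LI$ has no counterpart in the other two. This is why Section~\ref{sec:core} works with a definable part of the team.

\begin{proposition}\label{prop:noproduct}
Let $\Delta$ be a set of formulas of $\LFD$ with both equality and conditional dependence, over a finite set of variables containing $x$ and $y$. If $\Delta$ has a pointed model in which $x$ and $y$ have infinite ranges, then it has one in which $\All I_xy$ is false.
\end{proposition}

\begin{proof}
Let $\cN$ be the given model, with domain $N$. By compactness it has an elementary extension $\cN_1$, in the vocabulary including $\Tm$, with an $x$-value $a\notin N$ and a $y$-value $b\notin N$. Choose an isomorphism $\iota:\cN_1\to\cN_2$ that fixes $N$ pointwise, with $N_1\cap N_2=N$. Let $B_1,B_2$ be the two teams, and let $\cN'$ be the union of $\cN_1$ and $\cN_2$. Then $\cN_1$ is an induced substructure of $\cN'$, and $\iota\cup\iota^{-1}$ is an automorphism of $\cN'$.

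We show by induction that each $s\in B_1$ satisfies the same formulas in $\cN_1$ and in $\cN'$. Suppose $t\in B_2$ and $t=_Xs$. Then the values of $s$ on $X$ lie in $N$. So $t':=\iota^{-1}\circ t$ belongs to $B_1$ and agrees with $s$ on $X$. By the automorphism, $t$ and $t'$ satisfy the same formulas in $\cN'$. This settles the case of $\Dmod_X$.

The only other case needing an argument is $D^\alpha_Xv$, which includes $D_Xv$. By induction, a counterexample in $\cN_1$ remains one in $\cN'$. Suppose instead that the atom holds at $s$ in $\cN_1$, and that $t\in B_2$ satisfies $t=_Xs$ and $\cN',t\models\alpha$. Then $\cN_1,t'\models\alpha$, so $t'(v)=s(v)$. Thus, in $\cN_1$, the element $s(v)$ is the unique $v$-value of an $\alpha$-assignment agreeing with $s$ on $X$. This is a first-order definition with parameters from $N$, so $s(v)\in N$ by elementarity. Hence $t(v)=\iota(s(v))=s(v)$, as required.

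It follows that $\Delta$ holds in $\cN'$ at the original point. But no assignment in $B_1\cup B_2$ gives $x$ the value $a$ and $y$ the value $\iota(b)$.
\end{proof}

{\bf Further directions.} The proof of Corollary~\ref{cor:mutual} uses only the existence of an effective standard translation of $L'$. It therefore also covers the combination of conditional dependence and conditional independence suggested in \cite[Section~5]{BSO26}.

The finite models constructed here are large, since they contain a power set and all repetition-free lists over it. We have not tried to reduce them, and we leave open how small the finite models in a conservative definable translation into $\LE$ or $\LC$ can be.

\begin{thebibliography}{99}
\small

\bibitem{AN13} H. Andr\'eka and I. N\'emeti. Reducing first-order logic to $\mathsf{Df}_3$, free algebras. In \emph{Cylindric-like Algebras and Algebraic Logic}. Springer, 2013.

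\bibitem{BV21} A. Baltag and J. van Benthem. A simple logic of functional dependence. \emph{Journal of Philosophical Logic} 50 (2021), 939--1005.

\bibitem{BSO26} J. van Benthem, C. Shi and W. Ouyang. Connecting extended modal dependence logics. arXiv preprint, November 2026.

\bibitem{CV58} W. Craig and R. L. Vaught. Finite axiomatizability using additional predicates. \emph{Journal of Symbolic Logic} 23 (1958), 289--308.

\bibitem{GOR97} E. Gr\"adel, M. Otto and E. Rosen. Two-variable logic with counting is decidable. In \emph{Proceedings of LICS}, 1997.

\bibitem{GP21} E. Gr\"adel and P. P\"utzst\"uck. Logics of dependence and independence: the local variants. arXiv:2102.10368, 2021.

\bibitem{HP93} P. H\'ajek and P. Pudl\'ak. \emph{Metamathematics of First-Order Arithmetic}. Springer, 1993.

\bibitem{Hin56} J. Hintikka. Identity, variables, and impredicative definitions. \emph{Journal of Symbolic Logic} 21 (1956), 225--245.

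\bibitem{KO12} E. Kiero\'nski and M. Otto. Small substructures and decidability issues for first-order logic with two variables. \emph{Journal of Symbolic Logic} 77 (2012), 729--765.

\bibitem{Kle52} S. C. Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. \emph{Memoirs of the American Mathematical Society} 10 (1952), 27--68.

\bibitem{Nak23} Y. Nakamura. Note on a translation from first-order logic into the calculus of relations preserving validity and finite validity. arXiv:2310.02845, 2023.

\bibitem{PST97} L. Pacholski, W. Szwast and L. Tendera. Complexity of two-variable logic with counting. In \emph{Proceedings of LICS}, 1997.

\bibitem{PK67} M. B. Pour-El and S. Kripke. Deduction-preserving ``recursive isomorphisms'' between theories. \emph{Bulletin of the American Mathematical Society} 73 (1967), 145--148.

\bibitem{TG87} A. Tarski and S. Givant. \emph{A Formalization of Set Theory without Variables}. American Mathematical Society, 1987.

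\end{thebibliography}
\end{document}
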